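\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[authoryear,round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{An Elementary Proof of Asymptotic Normality for Quantile Treatment
Effects in High Dimensional Panel Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of \citet{XZ}, the asymptotic
normality of a quantile treatment effect estimator built on estimated quantile
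factors. The factor estimates are analyzed from scratch, using Bernstein's
inequality and a weighted least squares projection. The argument does not need
a smooth loss, so it also proves the normality of the nonsmooth estimator,
which Xu and Zheng conjectured. Their proof uses, without stating it,
independence between the errors of the treated and the control units. We state
this condition and show that the theorem is false if it is dropped.
\end{abstract}

\section{Introduction}

Synthetic control methods \citep{ADH} evaluate a policy that affects one unit
by comparing that unit with many untreated ones. In a large panel the
comparison can be made through common factors, which are estimated from the
controls and then used as regressors for the treated unit \citep{Xu}.
\citet[henceforth XZ]{XZ} apply this plan to the quantile treatment effect on
the treated (QTT). Their first stage is the quantile factor estimator of
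\citet[henceforth CDG]{CDG}. It minimizes either the check loss or a smoothed
version of it, and the resulting QTT estimators are called NQTT and SQTT.
Theorem~2 of XZ, their main result, states that SQTT is asymptotically normal
with the variance it would have if the factors were observed. For NQTT they
prove consistency and conjecture normality.

The difficulty lies in the first stage. Each factor is estimated with an error
of order $T^{-1/2}$, which is also the order of the sampling error in the QTT.
One must therefore show that the factor errors cancel when averaged over time.
XZ import this fact from Lemmas S.5 and S.7 in the supplement of CDG. That
route starts from a convergence rate obtained by chaining, approximates the
inverse of a Hessian of dimension $r(N+T)$, and bounds the terms of a
stochastic expansion involving three derivatives of the smoothed loss. We know
of no other proof.

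In this paper, we obtain the cancellation directly. Let $D$ be the error in the
fitted matrix of common components. A crude bound on $D$, which loses a
logarithm, is enough to begin. Moving the estimator by a step of length $1/T$
cannot improve the fit. Bernstein's inequality on a grid turns this into
approximate normal equations for $D$. A weighted least squares projection then
expresses every bounded linear functional of $D$ as a weighted sum of
independent scores, and the cancellation follows from a variance calculation.

Several ingredients are borrowed. The initial rate comes from balancing
curvature against fluctuation, as in CDG. Perturbing an estimator along the
Riesz representer of a functional is a standard device for sieves
\citep{Shen}. The weighted projection that we use appears in the theory of
smooth nonlinear factor models of \citet{CFW}. Exponential inequalities on
grids are familiar from M-estimation in growing dimension \citep{HS}, and
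\citet{FGH} study quantile losses smoothed by convolution. Our second stage
uses the identity of \citet{Knight} and convexity, as XZ do, in the spirit of
\citet{BN}. Among related results, the distribution theories of \citet{CF} and
\citet{Liu} concern smoothed losses. \citet{AB} study an unsmoothed estimator
under moment conditions on the errors. \citet{HKYZ} give Bahadur
representations for unsmoothed iterates when one dimension of the panel
dominates the other.

The present proof is simpler than the existing one in three respects. Firstly,
it needs no chaining, no approximate inverse of the large Hessian and no higher
order expansion, and it quotes no result about factor models. Secondly, the
kernel is disposed of in one short lemma, after which the two estimators are
treated together. Finally, one linear representation supplies both of the
delicate bounds that the second stage requires.

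Section~\ref{sec:framework} sets out the model and the estimators.
Section~\ref{sec:theory} states the results and compares our assumptions with
those of XZ. Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:proofs}
contains the whole proof, and Appendix~\ref{app:example} contains the
counterexample.

\section{Framework}\label{sec:framework}

\subsection{Model}

Fix $\tau\in(0,1)$. Unit $1$ is treated after period $T_0$, and units
$2,\dots,N+1$ are controls. With $d_{it}=\one(i=1,\,t>T_0)$, the outcomes are
\begin{equation}
y_{it}=\delta_0d_{it}+\lambda_{0i}'f_{0t}+\epsilon_{it},\qquad
\mathbb{P}(\epsilon_{it}\le0)=\tau,\qquad t=1,\dots,T,
\end{equation}
where $\lambda_{0i},f_{0t}\in\R^r$ and $\delta_0$ is the QTT. As in XZ and CDG,
the factors and loadings are parameters, so all probabilities are conditional
on them. The density of $\epsilon_{it}$ is denoted by $h_{it}$.

Sums over $i$ always run over the controls. We write $\theta=(\Lambda,F)$,
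where $\Lambda$ is $N\times r$ with rows $\lambda_i'$ and $F$ is $T\times r$
with rows $f_t'$. The true value is $\theta_0=(\Lambda_0,F_0)$. The set
$\Theta^r$ consists of all $\theta$ with $\lambda_i\in\mathcal A$,
$f_t\in\mathcal F$ and
\begin{equation}\label{eq:norm}
F'F/T=\mathbb I_r,\qquad
\Lambda'\Lambda/N\ \text{diagonal with non-increasing entries}.
\end{equation}

\subsection{Estimation}

Let $\psi_\tau(x)=\tau-\one(x<0)$ and $\rho_\tau(x)=x\psi_\tau(x)$. The first
stage loss is
\[
\ell(x)=\rho_\tau(x)\quad\text{(NQTT)}\qquad\text{or}\qquad
\ell(x)=[\tau-K(x/h)]x\quad\text{(SQTT)},
\]
where $K(z)=1-\int_{-1}^zk$ for a kernel $k$, and $h$ is a bandwidth. The two
stages are
\begin{align}
\check\theta=(\check\Lambda,\check F)&\in\argmin_{\theta\in\Theta^r}
\sum_{i,t}\ell(y_{it}-\lambda_i'f_t),\label{eq:first}\\
(\check\lambda_1,\check\delta)&\in\argmin_{(\lambda_1,\delta)\in\R^{r+1}}
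\sum_t\rho_\tau(y_{1t}-\lambda_1'\check f_t-\delta d_{1t}).\label{eq:second}
\end{align}
Ties in \eqref{eq:first} are broken using the control data only. XZ compute
$\check\theta$ by alternating unconstrained minimizations over $\Lambda$ and
$F$, followed by the normalization \eqref{eq:norm}. Like them, we take the
output to be the minimizer. The second stage is unconstrained, as in their
proof of Theorem~2.\footnote{Their Algorithm 4 restricts \eqref{eq:second} to a
compact set $\mathcal A\times\Delta$. This makes no difference asymptotically
if $(\lambda_{01},\delta_0)$ is an interior point for every choice of signs of
the entries of $\lambda_{01}$. See the end of Appendix~\ref{app:proofs}.}

\section{Asymptotic Theory}\label{sec:theory}

Put $w_{0t}=(f_{0t}',d_{1t})'$ and
$Z_T=T^{-1/2}\sum_tw_{0t}\psi_\tau(\epsilon_{1t})$. Limits are taken as
$T\to\infty$ with $N\asymp T$, and ``wpa1'' means with probability approaching
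one.

\begin{assumption}[Factors]\label{as:factor}
$\mathcal A$ and $\mathcal F$ are compact, $\lambda_{01}\in\mathcal A$,
$\theta_0\in\Theta^r$, and
$\Lambda_0'\Lambda_0/N\to\diag(\sigma_1,\dots,\sigma_r)$ with
$\sigma_1>\dots>\sigma_r>0$.
\end{assumption}

\begin{assumption}[Control Errors]\label{as:control}
The errors $\epsilon_{it}$, $i\ge2$, are independent. On each compact interval
their densities are bounded, bounded away from zero and Lipschitz, uniformly in
$i$ and $t$.
\end{assumption}

\begin{assumption}[Smoothing, for SQTT only]\label{as:smooth}
The kernel $k$ is continuous, vanishes outside $(-1,1)$, and is continuously
differentiable on $[-1,1]$. For some integer $m\ge2$, $\int k=1$,
$\int z^jk(z)\,dz=0$ for $1\le j<m$, and $h^m=O(1/T)$. The control densities
have $m-1$ derivatives, which are bounded on compact intervals uniformly in $i$
and $t$.
\end{assumption}

\begin{assumption}[Interior Solution]\label{as:interior}
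At least one of the following holds.
\begin{enumerate}[(a)]
\item For some fixed radius, the balls around all $\lambda_{0i}$, $i\ge2$, lie
in $\mathcal A$, and the balls around all $f_{0t}$ lie in $\mathcal F$.
\item The loss is smoothed, $h^{-1}=O(T^{1/4})$, and wpa1 $\check\theta$ is a
stationary point of the unconstrained objective in \eqref{eq:first}.
\end{enumerate}
\end{assumption}

\begin{assumption}[Treated Errors]\label{as:treated}
\begin{enumerate}[(i)]
\item $\{\epsilon_{1t}\}$ is $\alpha$-mixing with
$\sum_j\alpha(j)^{1-\kappa}<\infty$ for some $\kappa\in(0,1)$. The densities
$h_{1t}$ are uniformly bounded and equicontinuous at zero.
\item The limits $\Gamma=\lim T^{-1}\sum_th_{1t}(0)w_{0t}w_{0t}'$ and
$\Sigma=\lim\Var(Z_T)$ exist and are positive definite.
\item $\{\epsilon_{1t}\}$ is independent of the control errors.
\end{enumerate}
\end{assumption}

Assumptions \ref{as:factor}--\ref{as:smooth} follow from Assumptions 1--3 and 7
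of XZ, who take $m\ge8$ and $h\propto T^{-c}$ with $1/m<c<1/6$.
Assumption~\ref{as:interior} covers both ways of reading their estimator. A
fixed point of their alternating algorithm is a stationary point, so (b) holds.
For the constrained minimizer, (a) is their interiority condition 7(ii),
understood uniformly in $i$ and $t$. Assumption~\ref{as:treated}(i) follows
from their Assumptions 2(ii) and 4, since strict stationarity makes $h_{1t}$ a
single continuous function. Assumption~\ref{as:treated}(ii) is their
Assumptions 5(ii) and 6, where $\Sigma$ is the long-run variance of the score.

Assumption~\ref{as:treated}(iii) is not in their list, but their proof relies
on it. It applies a lemma about constant weights to the weights
$\psi_\tau(\epsilon_{1t})$, and it holds the estimated factors fixed when
taking expectations over $\epsilon_{1t}$. Proposition~\ref{prop:example} below
shows that some condition of this kind is unavoidable.

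Our first result concerns the factors. We align them with the truth by setting
\begin{equation}\label{eq:H}
H=\check\Lambda'\Lambda_0(\Lambda_0'\Lambda_0)^{-1},\qquad
e_t=H'\check f_t-f_{0t}.
\end{equation}

\begin{theorem}\label{thm:factor}
Under Assumptions \ref{as:factor}--\ref{as:interior}, for either loss, $H$ is
invertible wpa1 and the $e_t$ are bounded by a constant. Moreover, for any
uniformly bounded nonrandom scalars $c_t$,
\begin{equation}\label{eq:three}
\sum_t\|e_t\|^2=O_p(\log T),\qquad
\sum_t\|e_t\|=O_p(T^{1/2}),\qquad
\sum_tc_te_t=O_p(T^{1/4}\log T).
\end{equation}
\end{theorem}

The last bound is the cancellation described in the Introduction. For the
smoothed loss it is less sharp than the bound $O_p(h^{-1})$ quoted by XZ, but
$o_p(T^{1/2})$ is all that is needed.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:factor}--\ref{as:treated}, for both SQTT and NQTT,
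\[
\sqrt T(\check\delta-\delta_0)\stackrel{d}{\to}\mathcal N(0,\Omega),
\]
where $\Omega$ is the last diagonal entry of $\Gamma^{-1}\Sigma\Gamma^{-1}$.
\end{theorem}

For SQTT this is Theorem~2 of XZ, and for NQTT it is their conjecture. As they
observe, $r$ may be replaced by any estimator that equals $r$ wpa1.

\begin{proposition}\label{prop:example}
There is a Gaussian model satisfying Assumptions 1--7 of XZ, and all of our
assumptions except \ref{as:treated}(iii), in which
$\sqrt T(\check\delta-\delta_0)\stackrel{d}{\to}\mathcal N(-4/3,\Omega)$ for
both estimators.
\end{proposition}

\section{Conclusions}\label{sec:conclusion}

The normality of the QTT estimator rests on three bounds for the factor errors.
Bernstein's inequality and one projection give all three, whether or not the
loss is smoothed. Some questions lie outside this note. We do not revisit the
bootstrap theorem of XZ or their consistency theorem under weaker conditions.
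We also do not study whether the alternating algorithm finds the global
minimizer.

\begin{thebibliography}{99}\small

\bibitem[Abadie et~al.(2010)]{ADH}
Abadie, A., A. Diamond and J. Hainmueller (2010). Synthetic control methods for
comparative case studies. \emph{J. Amer. Statist. Assoc.} 105, 493--505.

\bibitem[Ando and Bai(2020)]{AB}
Ando, T. and J. Bai (2020). Quantile co-movement in financial markets.
\emph{J. Amer. Statist. Assoc.} 115, 266--279.

\bibitem[Bai and Ng(2008)]{BN}
Bai, J. and S. Ng (2008). Extremum estimation when the predictors are estimated
from large panels. \emph{Ann. Econ. Finance} 9, 201--222.

\bibitem[Boucheron et~al.(2013)]{BLM}
Boucheron, S., G. Lugosi and P. Massart (2013). \emph{Concentration
Inequalities}. Oxford University Press.

\bibitem[Chen, Dolado and Gonzalo(2021)]{CDG}
Chen, L., J. J. Dolado and J. Gonzalo (2021). Quantile factor models.
\emph{Econometrica} 89, 875--910, with supplement.

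\bibitem[Chen, Fern\'andez-Val and Weidner(2021)]{CFW}
Chen, M., I. Fern\'andez-Val and M. Weidner (2021). Nonlinear factor models for
network and panel data. \emph{J. Econometrics} 220, 296--324.

\bibitem[Chen and Feng(2026)]{CF}
Chen, S. and J. Feng (2026). Universal factor models. arXiv:2501.15761.

\bibitem[Fernandes et~al.(2021)]{FGH}
Fernandes, M., E. Guerre and E. Horta (2021). Smoothing quantile regressions.
\emph{J. Bus. Econom. Statist.} 39, 338--357.

\bibitem[He and Shao(2000)]{HS}
He, X. and Q.-M. Shao (2000). On parameters of increasing dimensions.
\emph{J. Multivariate Anal.} 73, 120--135.

\bibitem[He et~al.(2020)]{HKYZ}
He, Y., X.-B. Kong, L. Yu and X. Zhang (2020). Separating common and
idiosyncratic components without moment condition and on the weighted $L_1$
minimization path. arXiv:2006.08214.

\bibitem[Hjort and Pollard(1993)]{HP}
Hjort, N. L. and D. Pollard (1993). Asymptotics for minimisers of convex
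processes. arXiv:1107.3806.

\bibitem[Ibragimov(1962)]{Ibr}
Ibragimov, I. A. (1962). Some limit theorems for stationary processes.
\emph{Theory Probab. Appl.} 7, 349--382.

\bibitem[Knight(1998)]{Knight}
Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under
general conditions. \emph{Ann. Statist.} 26, 755--770.

\bibitem[Liu(2026)]{Liu}
Liu, X. (2026). Approximate quantile factor models. arXiv:2610.33461.

\bibitem[Peligrad and Utev(1997)]{PU}
Peligrad, M. and S. Utev (1997). Central limit theorem for linear processes.
\emph{Ann. Probab.} 25, 443--456.

\bibitem[Pollard(1991)]{Pollard}
Pollard, D. (1991). Asymptotics for least absolute deviation regression
estimators. \emph{Econometric Theory} 7, 186--199.

\bibitem[Shen(1997)]{Shen}
Shen, X. (1997). On methods of sieves and penalization. \emph{Ann. Statist.}
25, 2555--2591.

\bibitem[Xu(2017)]{Xu}
Xu, Y. (2017). Generalized synthetic control method. \emph{Political Analysis}
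25, 57--76.

\bibitem[Xu and Zheng(2025)]{XZ}
Xu, Y. and L. Zheng (2025). Quantile treatment effects in high dimensional
panel data. arXiv:2504.00785.

\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

We quote four general facts.
\begin{enumerate}[(F1)]
\item \emph{Bernstein's inequality} \citep[Chapter 2]{BLM}. If the $Y_j$ are
independent and centered, $|Y_j|\le b$ and $\sum_j\E Y_j^2\le V$, then
$\mathbb P(|\sum_jY_j|>\sqrt{2Vy}+by)\le2e^{-y}$ for $y>0$.
\item \emph{Covariance inequality} \citep{Ibr}. If $X$ and $Y$ are functions of
$\epsilon_{1s}$ and $\epsilon_{1t}$, with $|X|\le a$ and $|Y|\le b$, then
$|\Cov(X,Y)|\le4ab\,\alpha(|s-t|)$, where we set $\alpha(0)=1$.
\item \emph{Central limit theorem} \citep[Theorem 2.2(c)]{PU}. Let $\zeta_t$ be
centered and uniformly bounded, with $\inf_t\Var\zeta_t>0$ and
$\sum_jj^\nu\alpha(j)<\infty$ for some $\nu>0$. If
$\sup_T\sum_ta_{Tt}^2<\infty$, $\max_t|a_{Tt}|\to0$ and
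$\Var(\sum_ta_{Tt}\zeta_t)=1$, then
$\sum_ta_{Tt}\zeta_t\stackrel d\to\mathcal N(0,1)$.
\item \emph{Convexity lemma} \citep{Pollard,HP}. Let $L_T$ be convex random
functions with $L_T(\gamma)=\frac12\gamma'\Gamma\gamma-\gamma'Y_T+o_p(1)$ for
each $\gamma$, where $\Gamma$ is positive definite and $Y_T=O_p(1)$. Then any
minimizer of $L_T$ equals $\Gamma^{-1}Y_T+o_p(1)$.
\end{enumerate}

Throughout, $T$ is large. The constants in $C$, $O(\cdot)$ and $\lesssim$ are
nonrandom and do not depend on $N,T,i,t$. The Frobenius norm and inner product
are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\circ$ is the entrywise
product. We write $\|\theta\|_\infty$ for the largest Euclidean norm of a row
of $\Lambda$ or $F$, and $P_{it}$ for the distribution function of
$\epsilon_{it}$. For the check loss, $\ell'$ means $\psi_\tau$. Define
\[
D(\theta)=\Lambda F'-\Lambda_0F_0',\qquad
M(\theta)=\sum_{i,t}\big[\ell(\epsilon_{it}-D_{it}(\theta))-\ell(\epsilon_{it})\big],
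\qquad \check D=D(\check\theta).
\]
Thus $\check\theta$ minimizes $M$ over $\Theta^r$, and $M(\theta_0)=0$. Let
$\xi$ and $\omega$ be the $N\times T$ matrices with entries
$\xi_{it}=\ell'(\epsilon_{it})$ and $\omega_{it}=h_{it}(0)$. Assumptions
\ref{as:factor}--\ref{as:interior} are in force in the four lemmas. The first
contains all that we need about the loss.

\begin{lemma}\label{lem:loss}
We have $\sup|\ell'|\lesssim1$. For $i\ge2$ and $v$ in any fixed bounded
interval,
\begin{align}
\E[\ell'(\epsilon_{it}-v)-\xi_{it}]^2&\lesssim|v|,\label{eq:var}\\
\E\,\ell'(\epsilon_{it}-v)&=-\omega_{it}v+O(v^2+1/T),\label{eq:mean}\\
\E[\ell(\epsilon_{it}-v)-\ell(\epsilon_{it})]&\ge v^2/C-C/T.\label{eq:curv}
\end{align}
\end{lemma}

\begin{proof}
For the smoothed loss put $q(z)=2k(z)+zk'(z)$. Since
$\int_{-1}^zq=1-K(z)+zk(z)$,
\begin{equation}\label{eq:conv}
\ell'(x)=\int_{-1}^1\psi_\tau(x-hz)\,q(z)\,dz.
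\end{equation}
Integration by parts gives $\int z^jq=(1-j)\int z^jk$, which is $1$ for $j=0$
and $0$ for $1\le j<m$. For the check loss, \eqref{eq:conv} holds with $h=0$
and $q=1/2$. In both cases $\ell'$ is bounded, and the left side of
\eqref{eq:var} is at most
$C\int|P_{it}(v+hz)-P_{it}(hz)|\,|q(z)|\,dz\lesssim|v|$. By Taylor's theorem,
\[
\E\,\ell'(\epsilon_{it}-v)=\tau-\int P_{it}(v+hz)q(z)\,dz=\tau-P_{it}(v)+O(1/T).
\]
This gives \eqref{eq:mean} because $h_{it}$ is Lipschitz. Integrating over $v$
gives \eqref{eq:curv} because $h_{it}$ is bounded below.
\end{proof}

\begin{lemma}\label{lem:grid}
Let $X_1,\dots,X_J$, with $J\lesssim T^2$, be independent random functions on a
nonrandom subset of $[-C,C]^p$. Suppose that each is bounded by $C$ and is
$CT$-Lipschitz in the maximum norm. Put $V(x)=\sum_j\E X_j(x)^2$. With
probability at least $1-2T^{-2}$, for all $x$,
\[
\Big|\sum_j[X_j(x)-\E X_j(x)]\Big|\lesssim\sqrt{V(x)\,p\log T}+p\log T.
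\]
\end{lemma}

\begin{proof}
Cut the cube into at most $T^{4p}$ cells of side at most $T^{-3}$. Choose a
point of the domain in each cell that meets it, and apply (F1) at these points
with $y=6p\log T$. Within a cell, the centered sum and $V$ vary by $O(1)$.
\end{proof}

Here is a first consequence. Take $J$ distinct control errors $\epsilon_j$ and
nonrandom functions $v_j(x)$ that are bounded by $C$ and $C$-Lipschitz. Apply
Lemma~\ref{lem:grid} to $X_j=\ell(\epsilon_j-v_j)-\ell(\epsilon_j)$, for which
$V\lesssim\sum_jv_j^2$. By \eqref{eq:curv} and the arithmetic--geometric mean
inequality, with probability at least $1-2T^{-2}$, for all $x$,
\begin{equation}\label{eq:lower}
\sum_j[\ell(\epsilon_j-v_j(x))-\ell(\epsilon_j)]
\ge\frac1C\sum_jv_j(x)^2-C\Big(p\log T+\frac JT\Big).
\end{equation}

The next lemma locates the estimator and shows that the constraints in
$\Theta^r$ can be ignored.

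\begin{lemma}\label{lem:local}
There is a constant $C_0\ge\|\theta_0\|_\infty$ such that the following hold
wpa1.
\begin{enumerate}[(i)]
\item $H$ is invertible, and
$\bar\theta=(\bar\Lambda,\bar F)=(\check\Lambda(H')^{-1},\check FH)$ belongs to
\[
\mathcal R=\{\theta:\ \|\theta\|_\infty\le C_0,\
\|\theta-\theta_0\|^2\le C_0\log T\}.
\]
\item $T[M(\bar\theta+u/T)-M(\bar\theta)]\ge-CT^{5/4}$ for all $u$ with
$\|u\|_\infty\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Apply \eqref{eq:lower} to the whole panel, with $x=\theta\in\Theta^r$ and
$p=r(N+T)$. Since $M(\check\theta)\le0$, we get
$\|\check D\|^2\lesssim T\log T$. By the definition of $H$,
\begin{equation}\label{eq:Fbar}
\bar F-F_0=\check D'\Lambda_0(\Lambda_0'\Lambda_0)^{-1},
\end{equation}
so $\|\bar F-F_0\|^2\lesssim\log T$. Hence
$H'H=\bar F'\bar F/T=\mathbb I_r+o(1)$. It follows that $H$ and $H^{-1}$ are
bounded, and so is $\|\bar\theta\|_\infty$. Note that $D(\bar\theta)=\check D$.
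Therefore $(\bar\Lambda-\Lambda_0)\bar F'=\check D-\Lambda_0(\bar F-F_0)'$,
which gives $\|\bar\Lambda-\Lambda_0\|^2\lesssim\log T$.

(ii) Suppose first that Assumption~\ref{as:interior}(b) holds. Rotation
preserves stationarity, and $\ell'$ is $C/h$-Lipschitz by \eqref{eq:conv}. So
the derivative of $s\mapsto M(\bar\theta+su)$ vanishes at zero and is
$CT^2/h$-Lipschitz on $[0,1]$. The left side of (ii) is thus at least $-CT/h$,
as required.

Now suppose that Assumption~\ref{as:interior}(a) holds. We first show that
\begin{equation}\label{eq:box}
M(\theta)\ge M(\bar\theta)\quad\text{whenever}\quad
\|\theta-\theta_0\|_\infty\le2T^{-1/5}.
\end{equation}
Normalize such a $\theta$. That is, choose an $r\times r$ matrix $R$ for which
$(\Lambda R',FR^{-1})$ satisfies \eqref{eq:norm}. This does not change $M$.
Along any sequence of such $\theta$, we have $R'R=F'F/T\to\mathbb I_r$. So each
limit point of $R$ is an orthogonal matrix that conjugates
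$\diag(\sigma_1,\dots,\sigma_r)$ into an ordered diagonal matrix. As the
$\sigma_j$ are distinct, the limit point is diagonal with entries $\pm1$. After
changing the signs of rows of $R$, we have $R\to\mathbb I_r$. The normalized
point then lies in $\Theta^r$ for large $T$, which proves \eqref{eq:box}.

Next apply \eqref{eq:lower}, with $p=r$, to each of the $T$ columns and $N$
rows of the panel. Wpa1 all these inequalities hold together. Let
$\theta\in\mathcal R$. Resetting $f_t$ to $f_{0t}$ lowers $M$ by
\begin{align*}
\sum_i[\ell(y_{it}-\lambda_i'f_t)-\ell(y_{it}-\lambda_i'f_{0t})]
&\ge\sum_i\big[\ell(\epsilon_{it}-\lambda_{0i}'(f_t-f_{0t}))-\ell(\epsilon_{it})\big]
-C\sum_i\|\lambda_i-\lambda_{0i}\|\\
&\ge T\|f_t-f_{0t}\|^2/C-C\sqrt{T\log T}.
\end{align*}
This is positive if $\|f_t-f_{0t}\|>T^{-1/5}$. The same holds for resetting a
loading, and resetting keeps $\theta$ in $\mathcal R$. Starting from
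$\bar\theta$, reset one at a time all rows that are farther than $T^{-1/5}$
from their true values. If there were any, the final point would violate
\eqref{eq:box}. Hence
\begin{equation}\label{eq:sup}
\|\bar\theta-\theta_0\|_\infty\le T^{-1/5},
\end{equation}
and \eqref{eq:box} applies to $\theta=\bar\theta+u/T$.
\end{proof}

We come to the main step. For a direction $u=(A,G)$ with rows $a_i'$ and
$g_t'$, let $S(u)=AF_0'+\Lambda_0G'$. These matrices form a nonrandom linear
space $\mathcal S$ of dimension at most $r(N+T)$. For an $N\times T$ matrix
$B$, define the weighted least squares fit
\[
S_B=\argmin_{S\in\mathcal S}\sum_{i,t}\omega_{it}(B_{it}/\omega_{it}-S_{it})^2.
\]
Then $B-\omega\circ S_B$ is orthogonal to $\mathcal S$. If $|B_{it}|\le1$ for
all $i,t$, then $\|S_B\|\lesssim T$, because a projection does not increase the
weighted norm and $\omega_{it}\asymp1$.

\begin{lemma}\label{lem:linear}
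Wpa1, simultaneously for all $B$ with entries in $[-1,1]$,
\[
|\langle B,\check D\rangle-\langle S_B,\xi\rangle|\lesssim T^{5/4}\log T.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1 (normal equations).} For $\theta\in\mathcal R$ and
$\|u\|_\infty\le1$, put
\[
X_{it}(\theta,u)=T\big[\ell(\epsilon_{it}-D_{it}(\theta+u/T))
-\ell(\epsilon_{it}-D_{it}(\theta))\big]+\xi_{it}S_{it}(u).
\]
Let $x_{it}=\|\lambda_i-\lambda_{0i}\|+\|f_t-f_{0t}\|+1/T$. Then
$D_{it}(\theta)=O(x_{it})$, and $D_{it}(\theta+u/T)=D_{it}(\theta)+S^*_{it}/T$
with $S^*_{it}=a_i'f_t+\lambda_i'g_t+a_i'g_t/T=S_{it}(u)+O(x_{it})$. Thus
\[
X_{it}=\xi_{it}S_{it}(u)
-S^*_{it}\int_0^1\ell'\big(\epsilon_{it}-D_{it}(\theta)-sS^*_{it}/T\big)\,ds,
\]
and Lemma~\ref{lem:loss} gives
\[
|X_{it}|\lesssim1,\qquad \E X_{it}^2\lesssim x_{it},\qquad
\E X_{it}=\omega_{it}D_{it}(\theta)S_{it}(u)+O(x_{it}^2+1/T).
\]
On $\mathcal R$ we have $\sum_{i,t}x_{it}^2\lesssim T\log T$, and hence
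$\sum_{i,t}x_{it}\lesssim T^{3/2}\sqrt{\log T}$. Each $X_{it}$ is
$CT$-Lipschitz in $(\theta,u)$, so Lemma~\ref{lem:grid} applies with
$p=2r(N+T)$. Wpa1, uniformly in $(\theta,u)$,
\[
T[M(\theta+u/T)-M(\theta)]
=\langle\omega\circ D(\theta)-\xi,\,S(u)\rangle+O(T^{5/4}\log T).
\]
Take $\theta=\bar\theta$, and use Lemma~\ref{lem:local}(ii) for both $u$ and
$-u$. By linearity, for every $u$,
\begin{equation}\label{eq:normal}
|\langle\omega\circ\check D-\xi,\,S(u)\rangle|
\lesssim\|u\|_\infty\,T^{5/4}\log T.
\end{equation}

\textbf{Step 2 (the direction is bounded).} Write $S_B=AF_0'+\Lambda_0G'$. We
may assume $\Lambda_0'A=0$, by moving the part of $A$ in the column space of
$\Lambda_0$ to the second term. The two terms are then orthogonal, so
$\|S_B\|\lesssim T$ implies $\|A\|^2+\|G\|^2\lesssim T$. The residual
$U=B-\omega\circ S_B$ is orthogonal to $\mathcal S$, so $UF_0=0$ and
$U'\Lambda_0=0$. Row $i$ of the first equation reads
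\[
\Big(\sum_t\omega_{it}f_{0t}f_{0t}'\Big)a_i
=\sum_t(B_{it}-\omega_{it}\lambda_{0i}'g_t)f_{0t}.
\]
The matrix on the left is at least $(T/C)\mathbb I_r$. Therefore
$\|a_i\|\lesssim1+T^{-1}\sum_t\|g_t\|\lesssim1$. The second equation gives
$\|g_t\|\lesssim1$ in the same way. So $S_B=S(u)$ with $\|u\|_\infty\lesssim1$.

\textbf{Step 3 (conclusion).} We have
$\check D=S(\bar\theta-\theta_0)+(\bar\Lambda-\Lambda_0)(\bar F-F_0)'$. The
first term is orthogonal to $U$, the second has norm $O(\log T)$, and
$\|U\|\lesssim T$. Hence
\[
\langle B,\check D\rangle
=\langle\omega\circ\check D,S_B\rangle+\langle U,\check D\rangle
=\langle\omega\circ\check D,S_B\rangle+O(T\log T).
\]
Now apply \eqref{eq:normal} to the direction found in Step~2.
\end{proof}

The two theorems now follow quickly.

\begin{proof}[Proof of Theorem \ref{thm:factor}]
By \eqref{eq:Fbar}, $e_t=N^{-1}\sum_ib_i\check D_{it}$ with bounded nonrandom
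vectors $b_i=(\Lambda_0'\Lambda_0/N)^{-1}\lambda_{0i}$. So $e_t$ is bounded.
The invertibility of $H$ and the first bound in \eqref{eq:three} are in
Lemma~\ref{lem:local}(i).

The $\xi_{it}$ are independent and bounded, and $\E\xi_{it}=O(1/T)$ by
\eqref{eq:mean}. If $\Pi$ is the orthogonal projection onto $\mathcal S$, then
$\E\|\Pi\xi\|^2\lesssim\dim\mathcal S+\|\E\xi\|^2\lesssim T$.
Lemma~\ref{lem:linear} with $B_{it}=\operatorname{sgn}(\check D_{it})$ gives
\[
\sum_{i,t}|\check D_{it}|\le\|S_B\|\,\|\Pi\xi\|+O_p(T^{5/4}\log T)=O_p(T^{3/2}),
\]
which proves the second bound.

Each coordinate of $\sum_tc_te_t$ equals $N^{-1}\langle B,\check D\rangle$ for
a nonrandom $B$ with bounded entries. For such $B$, the sum
$\langle S_B,\xi\rangle$ has mean $O(T)$ and variance $O(T^2)$. The third bound
follows from Lemma~\ref{lem:linear}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
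When $H$ is invertible, replacing $\check f_t$ by $H'\check f_t=f_{0t}+e_t$ in
\eqref{eq:second} leaves $\check\delta$ unchanged. Let $\bar\beta$ be the
coefficient vector after this replacement, and let
$\beta_0=(\lambda_{01}',\delta_0)'$. For $\gamma=(\gamma_1',\gamma_2)'\in\R^r\times\R$ put
\[
v_t=\lambda_{01}'e_t,\qquad z_t=T^{-1/2}(w_{0t}'\gamma+e_t'\gamma_1).
\]
Then $\sqrt T(\bar\beta-\beta_0)$ minimizes the convex function
\begin{align}
L_T(\gamma)&=\sum_t[\rho_\tau(\epsilon_{1t}-v_t-z_t)-\rho_\tau(\epsilon_{1t}-v_t)]\notag\\
&=-\gamma'Z_T-T^{-1/2}\sum_t\gamma_1'e_t\,\psi_\tau(\epsilon_{1t})+\sum_tR_t,
\label{eq:L}
\end{align}
where, by Knight's identity,
$R_t=\int_{v_t}^{v_t+z_t}[\one(\epsilon_{1t}<s)-\one(\epsilon_{1t}<0)]\,ds$.

Fix $\gamma$ and condition on the control errors. By
Assumption~\ref{as:treated}(iii), this makes the $e_t$ constants and does not
change the law of $\{\epsilon_{1t}\}$. Means and variances in the next two
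paragraphs are conditional. Put $n_t=|v_t|+|z_t|$. Theorem~\ref{thm:factor}
gives $|z_t|\lesssim T^{-1/2}$, $\sum_tn_t=O_p(T^{1/2})$ and
$\sum_tn_t^2=O_p(\log T)$.

The middle term of \eqref{eq:L} has mean zero. By (F2) its variance is
$O(T^{-1}\sum_t\|e_t\|^2)=o_p(1)$. Next,
$|R_t|\lesssim T^{-1/2}\one(|\epsilon_{1t}|\le n_t)$. The bound on the
densities and (F2) give
$|\Cov(R_s,R_t)|\lesssim T^{-1}\min\{n_t,\alpha(|s-t|)\}$. Since
$\sum_j\alpha(j)<\infty$,
\[
\Var\Big(\sum_tR_t\Big)\lesssim
\sum_{j\ge0}\min\Big\{\frac1T\sum_tn_t,\ \alpha(j)\Big\}=o_p(1).
\]

It remains to find the mean of $\sum_tR_t$. By
Assumption~\ref{as:treated}(i), for each $\eta>0$ there is $C_\eta$ with
$|P_{1t}(s)-\tau-h_{1t}(0)s|\le\eta|s|+C_\eta s^2$ for all $s$ and $t$. Hence
\[
\Big|\sum_t\E R_t-\sum_th_{1t}(0)\big(\tfrac12z_t^2+z_tv_t\big)\Big|
\lesssim T^{-1/2}\sum_t(\eta n_t+C_\eta n_t^2)=\eta\,O_p(1)+o_p(1).
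\]
The left side is $o_p(1)$ because $\eta$ is arbitrary. By \eqref{eq:three},
$\sum_th_{1t}(0)z_t^2=\gamma'\Gamma\gamma+o_p(1)$ and
\[
\sum_th_{1t}(0)z_tv_t
=T^{-1/2}\lambda_{01}'\sum_th_{1t}(0)(w_{0t}'\gamma)\,e_t
+O\Big(T^{-1/2}\sum_t\|e_t\|^2\Big)=o_p(1).
\]

By Chebyshev's inequality,
$L_T(\gamma)=\frac12\gamma'\Gamma\gamma-\gamma'Z_T+o_p(1)$. So (F4) yields
\[
\sqrt T(\bar\beta-\beta_0)=\Gamma^{-1}Z_T+o_p(1).
\]
The $\alpha(j)$ are non-increasing, so Assumption~\ref{as:treated}(i) implies
$\alpha(j)=O(j^{-1/(1-\kappa)})$. Thus (F3) applies, with
$\zeta_t=\psi_\tau(\epsilon_{1t})$, to each nonzero linear combination of $Z_T$
after standardization. We conclude that
$Z_T\stackrel d\to\mathcal N(0,\Sigma)$. The last coordinate of
$\bar\beta$ is $\check\delta$, and the theorem follows.
\end{proof}

Finally, we justify the footnote in Section~\ref{sec:framework}. The argument
given for $R$ in Lemma~\ref{lem:local} also applies to $H$, which normalizes
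$\bar\theta$. So $H$ is within $o_p(1)$ of a diagonal matrix with entries
$\pm1$, and $\check\lambda_1=H\lambda_{01}+o_p(1)$. Under the stated
interiority, all minimizers of \eqref{eq:second} lie in
$\mathcal A\times\Delta$ wpa1. They are then exactly the constrained
minimizers.

\section{A Counterexample Without Independence}\label{app:example}

This appendix is not needed for the theorems.

\begin{proof}[Proof of Proposition \ref{prop:example}]
Take $r=1$, $\tau=1/2$, $N=T$, $T_0=\lfloor T/2\rfloor$ and
$\mathcal A=\mathcal F=\Delta=[-2,2]$. Let $f_{0t}=1$, $\lambda_{0i}=1$ for
$i\ge2$, and $\lambda_{01}=\delta_0=0$. Let the control errors be independent
standard normal variables, and set
\[
\epsilon_{1t}=t^{-1/2}\sum_{i=2}^{t+1}\epsilon_{it}.
\]
The $\epsilon_{1t}$ are again independent and standard normal. With any kernel
and bandwidth allowed by XZ, all the assumptions named in the proposition hold.
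Write $\phi$ and $\Phi$ for the standard normal density and distribution
function, and $\phi_0=\phi(0)$. Then
\[
\Gamma^{-1}=\frac1{\phi_0}\begin{pmatrix}2&-2\\-2&4\end{pmatrix}.
\]

We use \eqref{eq:L}, where now $v_t=0$. By \eqref{eq:sup}, replacing $e_t$ by
zero in $R_t$ changes $\sum_tR_t$ by at most
$CT^{-7/10}\sum_t\one(|\epsilon_{1t}|\le CT^{-1/2})=o_p(1)$, wpa1. The mean and
variance calculations above, with $e_t=0$, then give
$\sum_tR_t=\frac12\gamma'\Gamma\gamma+o_p(1)$.

The middle term of \eqref{eq:L}, however, does not vanish. Apply
Lemma~\ref{lem:linear} to $B_{it}=\psi_\tau(\epsilon_{1t})$. This matrix lies
in $\mathcal S$, so $S_B=B/\phi_0$. Since $e_t=T^{-1}\sum_i\check D_{it}$,
\[
T^{-1/2}\sum_te_t\psi_\tau(\epsilon_{1t})
=\frac{1}{\phi_0T^{3/2}}\sum_tY_t+o_p(1),\qquad
Y_t=\psi_\tau(\epsilon_{1t})\sum_i\xi_{it}.
\]
The $Y_t$ are independent with $\E Y_t^2\lesssim T$, so only their means
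matter. Terms with $i>t+1$ have mean zero. For $i\le t+1$ and $t\ge2$,
\[
\E[\psi_\tau(\epsilon_{1t})\mid\epsilon_{it}]
=\Phi\Big(\frac{\epsilon_{it}}{\sqrt{t-1}}\Big)-\frac12
=\frac{\phi_0\,\epsilon_{it}}{\sqrt{t-1}}+O(|\epsilon_{it}|^3t^{-3/2}).
\]
By \eqref{eq:conv}, $\E[\epsilon_{it}\xi_{it}]=\int\phi(hz)q(z)\,dz\to\phi_0$.
Hence $\E Y_t=(\phi_0^2+o(1))\sqrt t+O(1)$ uniformly in $t$, and
\[
T^{-1/2}\sum_te_t\psi_\tau(\epsilon_{1t})\stackrel p\to\tfrac23\phi_0 .
\]
By (F4),
$\sqrt T(\bar\beta-\beta_0)=\Gamma^{-1}[Z_T+(2\phi_0/3,\,0)']+o_p(1)$. The last
coordinate converges in distribution to $\mathcal N(-4/3,\Omega)$.
\end{proof}

\end{document}
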